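# A SHORT CONVERGENCE PROOF FOR STOCHASTIC APPROXIMATION WITH GAUSSIAN PROCESS REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SAwGP algorithm of Yan, Shen, and Jiang periodically restarts stochastic approximation (SA) at the maximizer of a Gaussian process (GP) regression surface. Their main theorem asserts almost sure convergence to the set of local maximizers, and their argument rests on a result about objectives drawn from the GP prior. In that model we give a one-page proof with a stronger conclusion, namely convergence to the set of *global* maximizers. Read literally, as a statement about every fixed objective satisfying its assumptions, the theorem is false: for an explicit strongly concave cubic spline, SAwGP converges to the maximizer with probability zero. We also prove global convergence for every fixed entire objective when the noise variance is bounded away from zero.

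## 1 INTRODUCTION

Stochastic approximation (SA) optimizes a function by following noisy estimates of its gradient (Robbins and Monro 1951; Kiefer and Wolfowitz 1952). It uses each observation only once. To reuse the observations, Yan et al. (2021) fit a Gaussian process (GP) regression to them at regular intervals, restart SA at the maximizer of the fitted surface, and take one random sample nearby. They call this algorithm SAwGP. Their theorem 1 states that its output approaches the set of local maximizers almost surely (a.s.).

The only argument we know for that theorem is the sketch in their paper, which has four stages:

1. Uniform convergence of the surrogate is imported from Bect et al. (2019, proposition 2.9).
2. The limit is identified near its maximizer, using denseness of the sampled points and the proofs of two lemmas and a theorem of Ding et al. (2021).
3. An argument by contradiction locates the restart points.
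4. The local convergence of SA is invoked for the iterates between restarts.

The first stage raises a question about what the theorem means. Yan et al. (2021) describe the objective as deterministic, whereas Bect et al. (2019) draw it from the GP prior, so that their "almost surely" includes this draw. **For an arbitrary fixed objective the theorem is false, and we give a counterexample. In the model of Bect et al. (2019), on which the original argument depends, we prove it with no further hypothesis.**

Our proof replaces the first stage by scalar martingale convergence. It replaces the second by an orthogonality identity: once the surrogate stops moving, its error at the next sampled point must vanish. The limiting error is therefore zero on some open set and, being analytic, zero everywhere. The last two stages then reduce to the remark that boundedly many vanishing steps cover a vanishing distance. No posterior covariance, denseness argument, or convergence theory of SA is needed.

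Several ingredients have a history. Treating posterior means as martingales goes back to Doob (1949) and is the approach of Bect et al. (2019). We use the expansion of the squared exponential kernel found in Steinwart et al. (2006). That this kernel turns local data into global information is known from Vazquez and Bect (2010) and Yarotsky (2013); Karvonen and Oates (2026) give a recent account. Yarotsky (2013) also defeats the expected improvement algorithm by modifying an analytic objective where it is not sampled, and our counterexample adapts that device. Our treatment of entire objectives uses polynomial extrapolation of slowly growing degree, in the spirit of Demanet and Townsend (2019). Wang et al. (2025) prove global convergence of a related GP-based random search, but their sampling density is bounded below on the whole domain, while SAwGP samples locally.

Section 2 sets up the two models. Section 3 recalls the algorithm and contains the whole short proof. Section 4, which that proof does not use, treats fixed objectives. Section 5 concludes.

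## 2 PROBLEM FORMULATION

The task is to maximize $h$ over a compact convex set $\mathbb X\subset\mathbb R^d$ with nonempty interior. Let $\mathscr M$ be the set of local maximizers and $\mathscr M^*\subseteq\mathscr M$ the set of global maximizers. Write $d(\mathbf x,\cdot)$ for the distance from $\mathbf x$ to a set. The $i$th simulation is run at a point $\mathbf x_i$ and returns $y_i$. Let $\mathscr F_m$ be the $\sigma$-field generated by $(\mathbf x_i,y_i)_{i\le m}$, and $\mathscr F_\infty$ the one generated by all the data.

### 2.1 KW Type SA

The Kiefer–Wolfowitz (KW) recursion is

$$
\mathbf X_{n+1}=\Pi_{\mathbb X}(\mathbf X_n+a_n\hat\nabla_n),\qquad
(\hat\nabla_n)_j=\frac{Y(\mathbf X_n+c_n\mathbf u_j)-Y(\mathbf X_n-c_n\mathbf u_j)}{2c_n}. \tag{1}
$$

Here $\Pi_{\mathbb X}$ is the Euclidean projection, $\mathbf u_j$ is the $j$th unit vector, and each $Y(\cdot)$ is a new observation. Finite differences may leave $\mathbb X$, so we take the simulation to be defined on a cube $\mathbb K=[-L,L]^d$ containing all points within $\sup_n c_n$ of $\mathbb X$. Write $\|f\|_\infty=\sup_{\mathbb K}|f|$.

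The following are assumptions 2–4 of Yan et al. (2021), regrouped, with the usual independence of simulation runs made explicit.

**Assumption 1** The positive sequences $a_n,c_n$ satisfy $c_n\to0$, $\sum a_n=\infty$, $\sum a_nc_n<\infty$ and $\sum a_n^2c_n^{-2}<\infty$.

**Assumption 2** We have $y_i=h(\mathbf x_i)+\varepsilon_i$ with $\varepsilon_i=\sigma(\mathbf x_i)Z_i$, where $\sigma(\cdot)\le\bar\sigma<\infty$ is known and measurable. The $Z_i$ are independent standard normal variables, independent of $h$ and of the algorithm's randomization.

**Assumption 3** The function $h$ is twice continuously differentiable with bounded second derivatives. If $h$ is constant on a neighborhood of $\mathbf x$ in $\mathbb X$, then $\mathbf x\in\mathscr M$.

### 2.2 GP Regression

As in Yan et al. (2021), the prior has a constant mean $\mu$ and covariance $k(\mathbf x,\mathbf x')=\tau^2\exp\{-\sum_j\alpha_j(x_j-x_j')^2\}$, with $\tau,\alpha_j>0$. The surrogate after $m$ observations is

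$$
S_m=\mu+\sum_{i\le m}\beta_ik(\cdot,\mathbf x_i),\qquad
\boldsymbol\beta=(\mathbf K+\boldsymbol\Sigma)^{-1}(y_i-\mu)_{i\le m}, \tag{2}
$$

where $\mathbf K=(k(\mathbf x_i,\mathbf x_j))_{i,j\le m}$ and $\boldsymbol\Sigma=\operatorname{diag}(\sigma^2(\mathbf x_i))$. A pseudoinverse is used if the matrix is singular.

For a multi-index $\nu\in\{0,1,\ldots\}^d$, put

$$
w(\mathbf x)=e^{-\sum_j\alpha_jx_j^2},\qquad
\phi_\nu(\mathbf x)=\tau\,w(\mathbf x)\sqrt{(2\boldsymbol\alpha)^\nu/\nu!}\;\mathbf x^\nu .
$$

Expanding each factor $e^{2\alpha_jx_jx_j'}$ gives $k(\mathbf x,\mathbf x')=\sum_\nu\phi_\nu(\mathbf x)\phi_\nu(\mathbf x')$. Since $\sum_n t^n/\sqrt{n!}$ converges for every $t$,

$$
\sum_\nu\sup_{\mathbb D}|\phi_\nu|<\infty\quad\text{for every bounded }\mathbb D\subset\mathbb C^d. \tag{3}
$$

Hence a series $\sum_\nu\zeta_\nu\phi_\nu$ with $\sup_\nu\mathbb E|\zeta_\nu|<\infty$ a.s. converges locally uniformly on $\mathbb C^d$, and its sum is entire.

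In the **fixed model**, $h$ is a given function. In the **GP model**, $h$ is drawn from the prior, so we may write

$$
h=\mu+\sum_\nu\xi_\nu\phi_\nu,\qquad \xi_\nu\ \text{independent standard normal}.
$$

In the GP model, Eq. (2) is the Gaussian conditioning formula:

$$
S_m(\mathbf x)=\mathbb E[h(\mathbf x)\mid\mathscr F_m]. \tag{4}
$$

Adaptive sampling does not affect this. Each new point is a function of past data and independent randomization, so revealing it leaves the conditional law of $h$ unchanged. Revealing its observation is then an ordinary Gaussian update.

## 3 ALGORITHM

### 3.1 SAwGP Algorithm

Let $\mathbb A(\mathbf z)=\{\mathbf x\in\mathbb X:\|\mathbf x-\mathbf z\|\le\delta\}$. The algorithm of Yan et al. (2021) runs as follows.

**Step 0.** Choose an integer $\eta\ge1$, a radius $\delta>0$ and a point $\mathbf X_1\in\mathbb X$. Set $r=1$.

**Step 1.** For $n=(r-1)\eta+1,\ldots,r\eta$, output $\mathbf X_n$, simulate at $\mathbf X_n$ and at the $2d$ points in Eq. (1), and compute $\mathbf X_{n+1}$.

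**Step 2.** There are now $m_r=(2d+1)r\eta+r-1$ observations. Let $\mathbf X_r^*$ maximize $S_{m_r}$ over $\mathbb X$, with ties broken by any measurable rule, and reset $\mathbf X_{r\eta+1}=\mathbf X_r^*$. Simulate at a point $\mathbf U_r=\mathbf x_{m_r+1}$ drawn uniformly from $\mathbb A(\mathbf X_r^*)$. Increase $r$ by one and return to Step 1.

By convexity, $\mathbb A(\mathbf z)$ contains $\mathbf z+t(\mathbb X-\mathbf z)$ for $\mathbf z\in\mathbb X$ and $t=\min\{1,\delta/\operatorname{diam}\mathbb X\}$. It therefore contains an axis-parallel cube whose side does not depend on $\mathbf z$. For continuous $f$, define

$$
Q(f)=\min_{\mathbf z\in\mathbb X}\frac1{\operatorname{vol}\mathbb X}\int_{\mathbb A(\mathbf z)}f^2 .
$$

The minimum is attained because the integral is continuous in $\mathbf z$. The functional $Q$ is continuous for $\|\cdot\|_\infty$, and $Q(f)$ is at most the average of $f^2$ over any $\mathbb A(\mathbf z)$.

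### 3.2 Convergence of SAwGP

**Theorem 1** In the GP model, under Assumptions 1 and 2, $d(\mathbf X_n,\mathscr M^*)\to0$ a.s. In particular,

$$
\mathbb P\Big\{\lim_{n\to\infty}d(\mathbf X_n,\mathscr M)=0\Big\}=1 .
$$

The theorem is the combination of the next two propositions.

**Proposition 1** Under the hypotheses of Theorem 1, $\|S_m-h\|_\infty\to0$ a.s.

*Proof.* *The error converges.* For $m\le\infty$, put

$$
\zeta_{\nu,m}=\xi_\nu-\mathbb E[\xi_\nu\mid\mathscr F_m],\qquad e_m=\sum_\nu\zeta_{\nu,m}\phi_\nu .
$$

Each $e_m$, including $e_\infty$, is a.s. entire. By Eq. (4) and continuity, $e_m=h-S_m$ for finite $m$. Martingale convergence gives $\zeta_{\nu,m}\to\zeta_{\nu,\infty}$ a.s., and Doob's maximal inequality bounds the $L^2$ norm of $\sup_m|\zeta_{\nu,m}|$ by 3. By Eq. (3), the variable

$$
G=\sum_\nu\sup_m|\zeta_{\nu,m}|\,\|\phi_\nu\|_\infty
$$

is therefore in $L^2$, and it bounds every $\|e_m\|_\infty$. Dominated convergence, first for the series and then for the expectation, gives $\|e_m-e_\infty\|_\infty\to0$ a.s. and in $L^2$.

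*The error at the next sampled point vanishes.* Write $\mathbf x=\mathbf x_{m+1}$ and

$$
D=y_{m+1}-S_m(\mathbf x)=e_m(\mathbf x)+\varepsilon_{m+1}.
$$

The noise $\varepsilon_{m+1}$ has mean zero given $(h,\mathscr F_m,\mathbf x)$. Hence $\mathbb E[e_m(\mathbf x)D]=\mathbb E[e_m(\mathbf x)^2]$ and $\mathbb ED^2\le\mathbb EG^2+\bar\sigma^2$. On the other hand, $\phi_\nu(\mathbf x)D$ is $\mathscr F_{m+1}$-measurable, so it is orthogonal to $\zeta_{\nu,m+1}$. Summing over $\nu$, with $G|D|$ as the dominating variable, gives $\mathbb E[e_{m+1}(\mathbf x)D]=0$. Subtracting,

$$
\mathbb E[e_m(\mathbf x)^2]=\mathbb E[(e_m-e_{m+1})(\mathbf x)\,D]
\le\big(\mathbb E\|e_m-e_{m+1}\|_\infty^2\big)^{1/2}\big(\mathbb EG^2+\bar\sigma^2\big)^{1/2}\longrightarrow0. \tag{5}
$$

*The limit is zero.* Given $h$ and $\mathscr F_{m_r}$, the point $\mathbf U_r=\mathbf x_{m_r+1}$ is uniform on $\mathbb A(\mathbf X_r^*)$. By Fatou's lemma and Eq. (5),

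$$
\mathbb E\,Q(e_\infty)\le\liminf_r\mathbb E\,Q(e_{m_r})\le\liminf_r\mathbb E[e_{m_r}(\mathbf U_r)^2]=0 .
$$

Thus, a.s., the entire function $e_\infty$ vanishes on some $\mathbb A(\mathbf z)$. That set contains a cube, so $e_\infty\equiv0$. ∎

**Proposition 2** Consider either model, with $h$ continuous, under Assumptions 1 and 2. If $\|S_{m_r}-h\|_\infty\to0$ a.s., then $d(\mathbf X_n,\mathscr M^*)\to0$ a.s.

*Proof.* Since $\mathbf X_r^*$ maximizes $S_{m_r}$,

$$
0\le\max_{\mathbb X}h-h(\mathbf X_r^*)\le2\|S_{m_r}-h\|_\infty\to0 .
$$

By continuity and compactness, $d(\mathbf X_r^*,\mathscr M^*)\to0$ a.s. Every observation has second moment at most $B=\mathbb E\|h\|_\infty^2+\bar\sigma^2$, which is finite in the GP model by Eq. (3). Hence

$$
\mathbb E\sum_n\|a_n\hat\nabla_n\|^2\le dB\sum_na_n^2c_n^{-2}<\infty ,
$$

and so $a_n\hat\nabla_n\to0$ a.s. Projection does not lengthen a step, and each output $\mathbf X_n$ with $n>\eta$ is fewer than $\eta$ steps from the latest restart point. The claim follows. ∎

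This completes the proof of Theorem 1.

## 4 FIXED OBJECTIVES

Theorem 1 covers almost every objective under the prior. We now prove convergence for each entire objective, and use this to show that Assumption 3 is not sufficient.

### 4.1 Entire Objectives

**Theorem 2** In the fixed model, suppose that Assumptions 1 and 2 hold, that $\sigma(\cdot)\ge\sigma_0>0$, and that $h$ extends to an entire function on $\mathbb C^d$. Then $d(\mathbf X_n,\mathscr M^*)\to0$ a.s.

This covers the quadratic, Rosenbrock and trigonometric test problems of Yan et al. (2021). The proof uses three lemmas, for which we first fix notation.

Subtracting a constant from $h$, we may take $\mu=0$. Put $\psi_\nu(\mathbf x)=w(\mathbf x)(\mathbf x/(2L))^\nu$, so that $\|\psi_\nu\|_\infty\le2^{-|\nu|}$. Then $\phi_\nu=\lambda_\nu\psi_\nu$ with $\lambda_\nu^2=\tau^2(8L^2\boldsymbol\alpha)^\nu/\nu!$. Since $\nu!\le|\nu|!\le d^{|\nu|}\nu!$, there is a constant $A\ge1$ such that

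$$
A^{-|\nu|-1}\le\lambda_\nu^2\,|\nu|!\le A^{|\nu|+1}. \tag{6}
$$

For $f=\sum_\nu f_\nu\psi_\nu$, define

$$
[f]=\sup_\nu|f_\nu|,\qquad\|f\|_H^2=\sum_\nu f_\nu^2/\lambda_\nu^2 .
$$

Let $H$ be the Hilbert space of such series with $\|f\|_H<\infty$. For $f\in H$ we have $\|f\|_\infty\le2^d[f]<\infty$, and the expansion of $k$ gives $\langle k(\cdot,\mathbf x),f\rangle_H=f(\mathbf x)$.

Let $N=N(m)$ be the least positive integer with $N!\ge m$. Then $N!\le Nm$, and $C^Nm^{-1/4}\to0$ for every $C>0$. Let $Tf=\sum_{|\nu|\le N}f_\nu\psi_\nu$. Below, $C$ is a deterministic constant that does not depend on $m$ or $f$ and may change from line to line.

**Lemma 1** Let $\rho_m=\|h-Th\|_\infty^2+\|Th\|_H^2/m$. Then $C^N\rho_m\to0$ for every $C>0$.

*Proof.* Since $h/w$ is entire, Cauchy's estimates give $h=\sum h_\nu\psi_\nu$ with $|h_\nu|\le C_RR^{-|\nu|}$ for every $R>1$. Thus $\|h-Th\|_\infty\le2^dC_RR^{-N}$. For $j\le N$,

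$$
j!\,R^{-2j}\le N!\,R^{-2N}\frac{R^{2(N-j)}}{(N-j)!}\le e^{R^2}NmR^{-2N}.
$$

By Eq. (6), $\|Th\|_H^2/m\le C_R^2e^{R^2}(N+1)^{d+1}A^{N+1}R^{-2N}$. Now choose $R$ large. ∎

**Lemma 2** If $N\ge A$, then $[f]^2\le C^N\big(Q(f)+\|f\|_H^2/m\big)$ for all $f\in H$.

*Proof.* We have $f_\nu^2\le\lambda_\nu^2\|f\|_H^2$, and $A^{j+1}/j!$ decreases for $j\ge A$. Hence Eq. (6) gives

$$
[f-Tf]^2\le A^{N+1}\|f\|_H^2/m. \tag{7}
$$

Next, $Tf=wp$ for a polynomial $p$ of degree at most $N$. Choose $\mathbf z$ attaining $Q(f)$, and a cube $\mathbb I\subset\mathbb A(\mathbf z)$ with the fixed side found in Section 3.1. Expand $p$ in the product Legendre polynomials orthonormal on $\mathbb I$.

At most $(N+1)^d$ of these occur, and their monomial coefficients are bounded by $C^N$. Indeed, the three-term recurrence bounds the sum of the absolute coefficients of the standard Legendre polynomial of degree $n$ by $3^n$. Normalization and the affine change of variables cost a further factor of at most $C^N$, uniformly in $\mathbf z$.

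By Parseval's identity, and because $w$ is bounded below on $\mathbb X$,

$$
[Tf]^2\le C^N\int_{\mathbb I}p^2\le C^N\int_{\mathbb I}(Tf)^2\le C^N\big(Q(f)+[f-Tf]^2\big).
$$

Combining this with Eq. (7) proves the lemma. ∎

**Lemma 3** There is an a.s. finite random variable $W$ such that, for all $r\ge2$, $m=m_r$ and $f\in H$,

$$
\Big|\frac1m\sum_{i\le m}\frac{\varepsilon_if(\mathbf x_i)}{\sigma^2(\mathbf x_i)}\Big|\le Wm^{-1/4}[f],
\qquad
Q(f)\le\frac Cm\sum_{i\le m}f(\mathbf x_i)^2+Wm^{-1/4}[f]^2 .
$$

*Proof.* Let $M$ be a martingale with $M_0=0$ whose increments have $L^2$ norm at most $b$, and put $M^*=\sup_{n\ge1}n^{-3/4}|M_n|$. Doob's inequality on the blocks $2^j\le n<2^{j+1}$ gives

$$
\mathbb EM^*\le\sum_{j\ge0}2^{-3j/4}\cdot2b\,2^{(j+1)/2}\le Cb .
$$

Apply this to the martingales $M_\nu$ and $M_{\nu\kappa}$ whose increments are, respectively,

$$
\frac{\varepsilon_i\psi_\nu(\mathbf x_i)}{\sigma^2(\mathbf x_i)}
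\qquad\text{and}\qquad
(\psi_\nu\psi_\kappa)(\mathbf U_j)-\operatorname{av}_j(\psi_\nu\psi_\kappa),
$$

where $\operatorname{av}_j$ is the average over $\mathbb A(\mathbf X_j^*)$. We may take $b=2^{-|\nu|}/\sigma_0$ and $b=2^{1-|\nu|-|\kappa|}$. Hence $W_0=\sum_\nu M_\nu^*+\sum_{\nu,\kappa}M_{\nu\kappa}^*$ has finite mean.

Expanding $f$ gives the first inequality for any $W\ge W_0$. Expanding $f^2$ gives

$$
(r-1)Q(f)\le\sum_{j<r}\operatorname{av}_j(f^2)\le\sum_{j<r}f(\mathbf U_j)^2+W_0m^{3/4}[f]^2 .
$$

The $\mathbf U_j$ with $j<r$ are among the first $m$ sampled points, and $m\le C(r-1)$. The second inequality follows with $W=CW_0$. ∎

*Proof of Theorem 2.* Let $m=m_r$, $g=Th$, $f=S_m-g$ and $q_i=\sigma^{-2}(\mathbf x_i)$. Eq. (2) says that $\beta_i=q_i(y_i-S_m(\mathbf x_i))$, so

$$
\langle S_m,f\rangle_H=\sum_{i\le m}q_i\big(y_i-S_m(\mathbf x_i)\big)f(\mathbf x_i).
$$

Substitute $S_m=f+g$ and $y_i=h(\mathbf x_i)+\varepsilon_i$. Applying $2ab\le a^2+b^2$ to the cross terms that contain $g$ yields

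$$
\sum_iq_if(\mathbf x_i)^2+\|f\|_H^2\le\sum_iq_i(h-g)(\mathbf x_i)^2+\|g\|_H^2+2\sum_iq_i\varepsilon_if(\mathbf x_i).
$$

Divide by $m$ and use $\bar\sigma^{-2}\le q_i\le\sigma_0^{-2}$. For large $r$, Lemmas 2 and 3 give

$$
[f]^2\le C^N\rho_m+C^NWm^{-1/4}\big([f]+[f]^2\big).
$$

Here $C^N\rho_m\to0$ by Lemma 1, and $C^NWm^{-1/4}\to0$ a.s. Therefore $[f]\to0$ a.s., and

$$
\|S_{m_r}-h\|_\infty\le2^d[f]+\rho_m^{1/2}\to0\quad\text{a.s.}
$$

Proposition 2 finishes the proof. ∎

### 4.2 A Simple Counterexample

Take $d=1$, $\mathbb X=[-10,10]$, $\delta=1$ and $\sigma\equiv1$, as in the first experiment of Yan et al. (2021). Define

$$
g(x)=x^3-9x^2,\qquad h(x)=g(x)-\operatorname{sgn}(x)\max\{|x|-2,0\}^3 .
$$

Then $h=g$ on $[-2,2]$ and $h'(0)=0$. The second derivative

$$
h''(x)=6\max\{-2,\min\{x,2\}\}-18
$$

is continuous with values in $[-30,-6]$. So $h$ is strongly concave, satisfies Assumption 3, and has $\mathscr M=\{0\}$.

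**Theorem 3** For this fixed $h$, any $\eta$ and $X_1$, any hyper-parameters, and any sequences satisfying Assumption 1,

$$
\mathbb P\Big\{\lim_{n\to\infty}d(X_n,\mathscr M)=0\Big\}=0 .
$$

*Proof.* Let $\mathbb P_h$ and $\mathbb P_g$ be the laws of the data when the objective is $h$ and $g$, respectively. The polynomial $g=x^2(x-9)$ has its only global maximizer on $\mathbb X$ at $10$. By Theorem 2, $\mathbb P_g\{X_n\to0\}=0$.

Suppose that $X_n\to0$. The restart points are outputs, $c_n\to0$ and $\delta=1$, so all but finitely many sampled points lie in $[-2,2]$. Thus $\{X_n\to0\}=\bigcup_jE_j$, where

$$
E_j=\{X_n\to0,\ \text{and }|x_i|\le2\text{ for all }i>j\}.
$$

Let $\mathbb P_j$ be the law of a run that observes $h$ in its first $j$ simulations and $g$ afterwards. Drive this run and the run on $h$ with the same random inputs. They agree up to and including the choice of the first $x_i\notin[-2,2]$ with $i>j$, and forever if there is no such point. Hence $\mathbb P_h(E_j)=\mathbb P_j(E_j)$.

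With $\varphi$ the standard normal density, $\mathbb P_j$ has density

$$
\prod_{i\le j}\frac{\varphi(y_i-h(x_i))}{\varphi(y_i-g(x_i))}
$$

with respect to $\mathbb P_g$. Since $\mathbb P_g(E_j)=0$, we get $\mathbb P_h(E_j)=\mathbb P_j(E_j)=0$ for every $j$. ∎

## 5 CONCLUSIONS

In the GP model, the convergence theorem for SAwGP follows from scalar martingale convergence, the identity in Eq. (5), and analyticity, and the convergence is global. For a fixed objective, the original assumptions do not suffice. Convergence does hold if the objective is entire and the noise variance is bounded away from zero.

The global convergence and the counterexample have the same cause: the squared exponential surrogate continues local data analytically across the domain. These results are asymptotic, and they do not conflict with the finite-sample gains reported by Yan et al. (2021). We leave open the rate of convergence and the behavior of the algorithm without its random sampling step.
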